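# Unmixing Random Mixup: A Sharp Noise Threshold for Reconstruction

Claude

*Autonomous unpublished manuscript*

#### Abstract

Random mixup publishes $T$ noisy sums, each of about $m$ out of $n$ private records, and keeps the subsets secret. Experiments of Li, Cao and Yao suggest that this secrecy protects the records even without noise. We determine when this protection ends, for $m\ge\ln^{14}n$. Without noise, $n+1$ sums determine every record of any generic dataset, in any dimension. For Gaussian records of dimension $d$, with $\ln n\ll d\ll m/\ln^2n$ and $m=o(n)$, the transition is all-or-nothing. No attack on $n$ sums correlates with the records. With $n+1$ sums and noise level $\sigma$, reconstruction jumps from impossible to complete when $d\ln(1/\sigma)$ crosses $n^2h(m/n)$, where $h$ is the binary entropy. Both sides of this threshold rest on a new result about sparse random matrices: the hyperplane spanned by $n$ Bernoulli vectors in $\mathbb R^{n+1}$ contains no other binary vector of typical weight.

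## 1 Introduction

Private data release lets a curator publish a dataset once, so that others can train models on it. DPMix (Lee et al., 2019) does this by averaging random groups of records and adding Gaussian noise. DPFMix (Li et al., 2022) averages features over Poisson samples of expected size $m$. Its authors give an asymptotic Gaussian differential privacy guarantee and locate a sweet spot $m^*\asymp n/\sqrt T$.

Li et al. (2022, Section 5) also attack their release. With the noise switched off and $m=64$, model inversion returns only entangled images, and membership inference is close to guessing. They count mixing as a source of protection in its own right. Their privacy theorem cannot measure this protection, since it is vacuous without noise. This leads to our question. *How many sums, at what precision, does it take to undo the mixing?*

The attacker knows neither the subsets nor any record. Even so, $n+1$ noiseless sums of $n$ records satisfy an integer relation, which reveals the hyperplane spanned by the columns of the mixing matrix. The issue is whether this hyperplane identifies the columns.

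Two things make this difficult. First, a hyperplane has codimension one, so a union bound over candidate columns has only one spare row to work with. Second, singularity estimates are too coarse. A sparse Bernoulli matrix is singular with probability about $2n(1-m/n)^n$ (Litvak & Tikhomirov, 2022), while one candidate column has the far smaller probability $e^{-(1+o(1))m\ln(n/m)}$.

We get around both by an exchange argument. If the hyperplane contains a false column, then exchanging it with a suitable true one gives a matrix whose maximal minors have a huge common divisor. We show that such matrices are too rare to absorb these exchanges. The resulting uniqueness theorem gives an attack. It also shows that the hyperplane carries almost all the entropy of the mixing matrix, which gives the matching impossibility result.

## 2 Random Mixup and Its Column Space

This section describes the release, the attack, and the random matrix results behind it. Throughout, $n\to\infty$ and

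$$\ln^{14}n\le m\le n/2,\qquad q=m/n. \tag{1}$$

**Release model:** The rows of $X\in\mathbb R^{n\times d}$ are the clipped features $x_1,\dots,x_n$. After multiplication by $m$, the features released by DPFMix are

$$Y=AX+\sigma Z. \tag{2}$$

Here $A\in\{0,1\}^{T\times n}$ has independent Bernoulli$(q)$ entries, and $Z$ has independent $\mathcal N(0,1)$ entries. In the notation of Li et al., $A=mM$ and $\sigma=C_x\sigma_x$. The attacker sees $Y$ and knows $n,m,\sigma$. We omit the labels, so our impossibility result concerns the features alone.

**Typical columns:** Let $|v|$ be the number of ones in $v$, and put

$$\mathcal V=\big\{v\in\{0,1\}^{n+1}:\ \big||v|-m\big|\le4\sqrt{m\ln n}\big\}.$$

Let $\mathcal G$ be the set of $(n+1)\times n$ matrices of rank $n$ with all columns in $\mathcal V$. For $A'\in\mathcal G$, let $w(A')$ be a unit normal to its column space.

> **Algorithm 1** Unmixing
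>
> **Input:** The first $n+1$ released rows $Y$, and the mixup degree $m$.
>
> Find $\hat A\in\mathcal G$ minimizing $\|w(\hat A)^\top Y\|_2$.
>
> **Output:** $\hat X=(\hat A^\top\hat A)^{-1}\hat A^\top Y$.

The objective depends only on the column space. The following theorem shows that this loses nothing.

**Theorem 2.1.** *Let $T=n+1$. With probability $1-O(n^{-4})$, we have $A\in\mathcal G$, and the only elements of $\mathcal V$ in the column space of $A$ are its $n$ columns.*

Some restriction on the weight is necessary. When $m\le\sqrt n$, many pairs of columns have disjoint supports, and their sums are binary.

**Torsion:** The main ingredient is a tail bound that covers all moduli at once.

**Proposition 2.2.** *Let $T=n+1$ and $\ell=m/\ln^5n$. For large $n$ and $2\le K\le e^{\ell/3}$,*

$$\mathbb P\big(A\theta=0\text{ for some }\theta\in(\mathbb Q/\mathbb Z)^n\text{ of order at least }K\big)\le CK^{-1/2}+e^{-\ell/4},$$

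*where $C$ is an absolute constant.*

Both results are proved in Appendix C, using the tools of Appendix B.

## 3 The Reconstruction Threshold

### 3.1 Main Results

We begin with the noiseless release. Call a dataset *generic* if $x_1,\dots,x_n$ are linearly independent over $\mathbb Q$. This holds almost surely for independent records with atomless distributions, even when $d=1$.

**Theorem 3.1.** *Let $\sigma=0$ and $T\ge n+1$. With probability $1-O(n^{-4})$ over $A$, Algorithm 1 returns every generic dataset exactly, up to the order of the records, in every dimension.*

Next we let the noise vary. To measure partial success, suppose that an attack returns nonzero vectors $\hat x_1,\dots,\hat x_n$. We match each record with its best guess and put

$$\mathrm{Cor}=\frac1n\sum_{i=1}^n\max_{j\le n}\frac{|\langle\hat x_j,x_i\rangle|}{\|\hat x_j\|\,\|x_i\|}.$$

Let $h(q)=-q\ln q-(1-q)\ln(1-q)$ and $H=n^2h(q)$.

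**Theorem 3.2.** *Let the records be independent $\mathcal N(0,I_d)$ vectors. Assume (1), $m=o(n)$, $d/\ln n\to\infty$ and $d=o(m/\ln^2n)$. Fix $\varepsilon\in(0,1)$.*

*(a) If $T\ge n+1$ and $0<\sigma\le e^{-(1+\varepsilon)H/d}$, then with probability $1-o(1)$ Algorithm 1 recovers all records, up to order, with Euclidean error at most $\sigma^{1-o(1)}$.*

*(b) If $T\le n$, then for every $\sigma\ge0$ every attack has $\mathbb E\,\mathrm{Cor}\to0$.*

*(c) If $T=n+1$ and $\sigma\ge e^{-(1-\varepsilon)H/d}$, then every attack has $\mathbb E\,\mathrm{Cor}\to0$.*

The proofs are in Appendix D. Clipping at any $C_x\ge2\sqrt d$ does not affect Theorem 3.2, since with high probability no record is clipped. Substituting the sweet spot gives the following.

**Corollary 3.3.** *In Theorem 3.2, let $T=n+1$ and $m\sqrt T/n\to\nu>0$. Then the critical noise level $\sigma^*=e^{-H/d}$ satisfies*

$$\ln\frac1{\sigma^*}=(1+o(1))\,\frac{\nu\,n^{3/2}\ln n}{2d}.$$

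### 3.2 Discussion

The threshold compares two quantities. The entropy of $A$ is asymptotic to $H$. The first $n$ sums are used up by the unknown records, and the last one supplies about $d\ln(1/\sigma)$ nats about $A$. Theorem 3.2 says that essentially none of these nats is wasted, and that they do not help reconstruction until nearly all of the entropy has been supplied.

The typical experimental setting of Li et al. is $T=n$, the last sample size before the transition. Their regression theorem assumes $\lim n/T<1$, which lies beyond it.

Part (b) is about reconstruction and gives no membership privacy. At $T=n$ and $\sigma=0$, the matrix $A$ is invertible with high probability (Appendix C.1). Every record then lies in the rational span of the released rows, while a fresh sample almost surely does not.

Our results have three limits. Algorithm 1 is an exhaustive search. The critical noise is far below the noise that DPFMix adds for privacy, so its guarantee is untouched. Finally, the results are asymptotic, and do not cover the experimental values $m=64$ and $d>m$.

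### 3.3 Comparison with Earlier Random Matrix Results

Odlyzko (1988) proved that $N-10N/\ln N$ uniform sign vectors in $\mathbb R^N$ typically span no sign vectors other than themselves and their negatives. Kahn et al. (1995) reached $N-C$ vectors, and a preprint of Irmatov (2024) states the result for $N-1$. These results correspond to $q=1/2$, where we claim no novelty. Mixup needs $q\to0$, and we know of no earlier hyperplane result in that regime. There the probabilities of typical vectors differ by superpolynomial factors, and an exchange argument must pay for this.

This is why Proposition 2.2 has to be quantitative. Nguyen & Wood (2022, Proposition 2.3) control all large primes at once for general entries, assuming $q\ge n^{-1+\epsilon}$ and with error $O(n^{-\epsilon})$. For Bernoulli entries, Proposition 2.2 reaches polylogarithmic $m$, with error $\exp(-cm/\ln^5n)$.

## 4 Conclusion

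Keeping the subsets secret protects moderately low-dimensional Gaussian records against reconstruction for $n$ releases. With one more release, the protection depends on the noise, and it ends at $\ln(1/\sigma)\sim n^2h(m/n)/d$. It remains open to find the sharp noise level for $T\ge n+2$, to lower the degree to $m\asymp\ln n$, and to unmix efficiently near the threshold.

## A Related Works

### A.1 Attacks on Mixed Data

Carlini et al. (2021) and Chen et al. (2021) attack InstaHide by estimating the overlaps between mixtures from their many coordinates. The dictionary learning method of Spielman et al. (2012) recovers sparse vectors from their span, and needs an invertible dictionary, which here means $d\ge n$. Theorem 3.1 places no condition on the dimension.

The noiseless release is a real-valued version of the hidden subset sum problem. The idea of reading the column space from integer relations is due to Nguyen & Stern (1999). Coron & Gini (2020, 2021) give heuristic and provable polynomial-time algorithms for dense subsets, using polynomially many sums. Those works aim at efficiency, while we identify the exact sample size and the critical precision.

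Cairney-Leeming et al. (2026) study a different reconstruction transition, for one unknown record under concentrated differential privacy. The term all-or-nothing follows Reeves et al. (2019).

### A.2 Sources of the Techniques

The growth of Fourier level sets in Appendix B goes back to Halász (1977). The comparison with lazier random rows is due to Kahn et al. (1995). Encoding most coordinates by a few is in the spirit of Ferber et al. (2021) and Campos et al. (2021). Tracking the prime divisors of a determinant follows Nguyen & Wood (2022), and the treatment of small supports follows Odlyzko (1988). Appendix D.4 adapts the leftover hash lemma (Impagliazzo et al., 1989).

## B Kernel Vectors Modulo One

From now on $n$ is large, and $c,C$ are positive absolute constants. Put

$$L=\ln n,\quad \ell=\frac m{L^5},\quad u=\frac\ell q=\frac n{L^5},\quad s=\Big\lfloor\frac n{L^2}\Big\rfloor,\quad k=\lfloor L\rfloor,\quad r=\Big\lfloor\frac m{2k^2}\Big\rfloor.$$

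By (1),

$$\ell\ge L^9,\qquad k^2u<s/2,\qquad r\le s,\qquad rs/(2n)\ge2\ell. \tag{3}$$

Let $\xi\in\{0,1\}^n$ and $R\in\{0,1\}^{(n-1)\times n}$ have independent Bernoulli$(q)$ entries. Write $\mathbb T=\mathbb Q/\mathbb Z$. For $\theta\in\mathbb T^n$, let $\langle\theta\rangle$ be the cyclic group it generates and $N(\theta)$ its order. Define

$$f(\theta)=\sum_j\sin^2(\pi\theta_j),\qquad \rho(\theta)=\frac1{N(\theta)}\sum_{\chi\in\langle\theta\rangle}e^{-qf(\chi)}.$$

We have $|1-q+qe^{2\pi ix}|^2=1-4q(1-q)\sin^2(\pi x)\le e^{-2q\sin^2(\pi x)}$. Fourier inversion therefore gives

$$\mathbb P(\xi\cdot\theta=z)\le\rho(\theta)\qquad\text{for all }z\in\mathbb T. \tag{4}$$

### B.1 Small Supports

If $a$ has $j\ge1$ nonzero coordinates in an abelian group, then

$$\mathbb P(\xi\cdot a\ne0)\ge\tfrac18\min(jq,1). \tag{5}$$

To see this, choose $j'=\min(j,\lfloor1/q\rfloor)$ of these coordinates and condition on all others. If the others contribute a nonzero sum, it suffices to select none of the $j'$, which has probability at least $1/4$. Otherwise it suffices to select exactly one, which has probability at least $j'q/4$.

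Call $\theta$ *spread* if every nonzero element of $\langle\theta\rangle$ has more than $s$ nonzero coordinates.

**Lemma B.1.** *With probability at least $1-e^{-cm}$, any $s$ columns of $R$ are independent modulo every prime. In that case they are independent over $\mathbb Q$, and every solution of $R\theta=0$ in $\mathbb T^n$ is spread.*

*Proof.* Take a smallest set of columns that is dependent modulo some prime $p$, and suppose that its size is $j\le s$. If it is dependent over $\mathbb Q$, we may take $p=2$. Otherwise $p$ divides a nonzero $j\times j$ minor. In both cases $p\le n^j$.

By minimality, these columns have rank $j-1$ modulo $p$, and their dependency has $j$ nonzero coefficients. Some $j-1$ rows determine it up to scaling. We sum over the columns, the prime and these rows, and apply (5) to the other rows. The probability is at most

$$\sum_{j=1}^sn^{3j}\exp\big(-\tfrac1{16}\min(jm,n)\big)\le e^{-cm}.$$

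For the last claim, every nonzero element of $\mathbb T^n$ has a multiple of prime order. □

### B.2 Growth of Level Sets

**Lemma B.2.** *Let $\theta$ be spread, and let $S(x)=\{\chi\in\langle\theta\rangle:f(\chi)\le x\}$. If $x\le u$ and $S(x)\ne\{0\}$, then $N(\theta)\ge k$ and $|S(k^2x)|\ge\frac k3|S(x)|$.*

*Proof.* The function $\sqrt f$ is even and subadditive. Hence a sum of at most $k$ elements of $S(x)$ lies in $S(k^2x)$.

The group generated by $S(x)$ is cyclic and nontrivial. The average of $f$ over it is half the support size of a generator, so it exceeds $s/2>k^2x$. Thus the Cayley graph generated by $S(x)$ has a point at distance more than $k$ from $0$. In particular $N(\theta)\ge k$.

Choose $g_i$ at distance $i$ from $0$. The sets $g_{3i}+S(x)$ with $0\le3i\le k-1$ are disjoint and lie in $S(k^2x)$. □

### B.3 Concentrated Vectors

Call $\theta$ *concentrated* if it is spread and $\rho(\theta)>2/N(\theta)+2e^{-\ell}$.

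**Lemma B.3.** *For each fixed $z\in\mathbb T^{n-1}$, the probability that $R\theta=z$ has a concentrated solution is at most $k^{-n/2}$.*

*Proof.* **Step 1: a lazier walk gains a factor of order $k$.** Fix a concentrated $\theta$. Write $\rho=\rho(\theta)$ and $N=N(\theta)$, and let $\mathbb E_\chi$ denote the average over $\langle\theta\rangle$. By Lemma B.2,

$$
\begin{aligned}
\mathbb E_\chi e^{-qf(\chi)/k^2}&=\frac1N\int_0^\infty qe^{-qx}|S(k^2x)|\,dx\ \ge\ \frac k{3N}\int_0^uqe^{-qx}(|S(x)|-1)\,dx\\
&\ge\frac k3\Big(\rho-\frac1N-e^{-\ell}\Big)\ \ge\ \frac{k\rho}6.
\end{aligned}
\tag{6}
$$

**Step 2: a few coordinates predict the rest.** For $I=(i_1,\dots,i_r)\in[n]^r$, let $\eta=\sum_l\epsilon_le_{i_l}$. The $\epsilon_l$ are independent and equal $0,1,-1$ with probabilities $\frac12,\frac14,\frac14$. The characteristic function of $\eta$ is $\psi_I(\chi)=\prod_l\cos^2(\pi\chi_{i_l})$. Its average over $I$ is $(1-f(\chi)/n)^r$.

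If $f\le s/2$, then $(1-f/n)^r\ge e^{-2rf/n}\ge e^{-qf/k^2}$. If $f>s/2$, then both $(1-f/n)^r$ and $e^{-qf/k^2}$ are at most $e^{-2\ell}$ by (3). So in all cases

$$(1-f/n)^r(1-f/s)\ge\tfrac12e^{-qf/k^2}-2ne^{-2\ell}.$$

By (6) and $\rho>e^{-\ell}$, some $I$ satisfies

$$\mathbb E_\chi\big[\psi_I(\chi)\,(1-f(\chi)/s)\big]\ge k\rho/16. \tag{7}$$

For this $I$, put $P_0=\mathbb E_\chi\psi_I(\chi)$ and

$$P_j=\mathbb P(\eta\cdot\theta=\theta_j)=\mathbb E_\chi\big[\psi_I(\chi)\cos(2\pi\chi_j)\big]\le P_0.$$

By (7), $P_0\ge k\rho/16$ and $\sum_j(P_0-P_j)=2\mathbb E_\chi[\psi_If]\le2sP_0$. So at most $4s$ indices have $P_j<P_0/2$. Hence there is a set $J$ of size $5s$, containing the entries of $I$, such that

$$\mathbb P(\eta\cdot\theta=\theta_j)\ge k\rho(\theta)/32\qquad\text{for all }j\notin J. \tag{8}$$

**Step 3: double counting.** Fix such a pair $I,J$, and a power of two $\beta\in[e^{-\ell},1]$. Let $\Theta$ be the set of concentrated $\theta$ that satisfy (8) and $\beta/2<\rho(\theta)\le\beta$.

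Draw an integer matrix $B$ with $n$ rows and with columns indexed by $J$, independently of $R$. Row $j$ is $e_j$ if $j\in J$, and an independent copy of $\eta$ otherwise. By (8), every $\theta\in\Theta$ satisfies

$$\mathbb P_B(\theta=B\theta_J)\ge(k\beta/64)^{n-5s}. \tag{9}$$

In the other direction, we claim that for every fixed $B$,

$$\mathbb P_R\big(\exists\,y\in\mathbb T^J:\ By\in\Theta,\ RBy=z\big)\le n^{20s}\beta^{n-1-5s}. \tag{10}$$

Fix a set $Q$ of at most $5s$ row indices; there are at most $n^{5s}$ choices. We bound the part of the event on which these rows of $RB$ form a basis of its rational row space. Condition on the rows of $R$ in $Q$. Let $D=(RB)_Q$, which we may assume has full row rank. Its entries are at most $n^2$ in absolute value.

Let $W$ be the image in $\mathbb T^J$ of the rational kernel of $D$. By the Smith normal form, the index of $W$ in $\{y\in\mathbb T^J:Dy=0\}$ is the greatest common divisor of the maximal minors of $D$. This is at most $n^{15s}$. So the solutions of $Dy=z_Q$ form at most $n^{15s}$ cosets of $W$.

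From each coset that contains a point $y$ with $By\in\Theta$, select one such point. The selection depends only on the conditioned rows. On the event under consideration, $RB$ vanishes on $W$. So some selected point satisfies all the remaining $n-1-|Q|$ equations. By (4), a given point does so with probability at most $\beta^{n-1-5s}$. This proves (10).

By (9), (10) and Fubini's theorem,

$$\mathbb P(\exists\,\theta\in\Theta:R\theta=z)\le n^{20s}e^\ell(64/k)^{n-5s}.$$

There are at most $n^{6s+1}$ triples $(I,J,\beta)$. Since $sL+\ell=o(n)$ and $k\to\infty$, the total is at most $k^{-n/2}$. □

### B.4 Short Vectors

Call $\theta\ne0$ *short* if it is spread, $N(\theta)\le e^\ell$ and $f(\theta)\le u$.

**Lemma B.4.** *For each fixed $z\in\mathbb T^{n-1}$, the probability that $R\theta=z$ has a short solution is at most $2k^{-n/2}$.*

*Proof.* By Lemma B.3, it suffices to treat short vectors that are not concentrated. If such a vector has order $N$, then $\rho(\theta)\le4/N$, and $N\ge k$ by Lemma B.2.

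Write $\theta=a/N$ with integers $|a_j|\le N/2$. Then $\|a\|_2\le N\sqrt u/2$. By a volume comparison, the number of such $a$ is at most $\big(C(1+N\sqrt{u/n})\big)^n\le(2CN/k)^n$. By (4), the union bound is at most

$$\sum_{N\le e^\ell}(2CN/k)^n(4/N)^{n-1}\le e^{2\ell}(8C/k)^n\le k^{-n/2}.\qquad\square$$

Call $\theta$ *flat* if $\rho(\theta)\le2/N(\theta)+2e^{-\ell}$ and, in case $N(\theta)\le e^\ell$, also $\rho(\theta)\le1/N(\theta)+e^{-\ell}$.

**Corollary B.5.** *With probability at least $1-e^{-cm}$, every solution of $R\theta=0$ in $\mathbb T^n$ is flat.*

*Proof.* By Lemmas B.1, B.3 and B.4, we may assume that all solutions are spread and that none is concentrated or short. This gives the first bound. If $N(\theta)\le e^\ell$, then every nonzero $\chi\in\langle\theta\rangle$ has $f(\chi)>u$. This gives the second. □

## C Proofs for Section 2

In this appendix $A$ is $(n+1)\times n$, the matrix $R$ consists of its first $n-1$ rows, and $K_0=e^{\ell/3}$.

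### C.1 Proof of Proposition 2.2

An integer that is at least $K$ has a divisor in $[K,K_0^2]$ or a prime divisor larger than $K_0$. Passing to a multiple of $\theta$, we need only treat these two kinds of order. By Corollary B.5, at a cost of $e^{-cm}$ we need only count flat vectors.

**Orders in $[K,K_0^2]$.** There are at most $N^n/\varphi(N)$ cyclic subgroups of order $N$ in $\mathbb T^n$, where $\varphi$ is Euler's function. A flat generator is annihilated by $A$ with probability at most $(1/N+e^{-\ell})^{n+1}\le2N^{-n-1}$. Since $\varphi(N)\ge\sqrt{N/2}$, the total is at most

$$\sum_{N\ge K}\frac2{N\varphi(N)}\le CK^{-1/2}.$$

**Prime orders above $K_0$.** A flat vector of such an order has $\rho\le4/K_0$.

We first bound the probability that an $n\times n$ Bernoulli matrix is singular. Fix a prime $p>K_0$. In a singular matrix, some row lies in the span of the others modulo $p$. It then annihilates a kernel vector of order $p$ chosen as a function of those other rows. By Corollary B.5 and (4), the probability is at most $n(4/K_0+e^{-cm})$. Paying this $n+1$ times, we may assume that every matrix $A_{-t}$, obtained by deleting row $t$, is nonsingular.

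Now suppose that the columns of $A$ are dependent modulo some prime $p>K_0$. Let $j$ be least such that the first $j$ columns are dependent. They have rank $j-1$ modulo $p$, and some row $t$ can be deleted without changing this rank. Their dependency is then determined, up to scaling, by $A_{-t}$, $j$ and $p$. Also $p$ divides $\det A_{-t}$.

Given $A_{-t}$, there are at most $\log_2n!\le n^2$ such primes and $n$ values of $j$. Row $t$ annihilates each flat candidate with probability at most $4/K_0$. All errors in this case therefore total at most $Cn^4(K_0^{-1}+e^{-cm})$. Together with the initial $e^{-cm}$, this is at most $e^{-\ell/4}$. □

### C.2 Relations with Small Coefficients

**Lemma C.1.** *With probability at least $1-e^{-cm}$, there is no relation $Aa=bv$ in which $v\in\mathcal V$, $b$ is a positive integer, and $a\in\mathbb Z^n$ has at least two nonzero coordinates and $\|a\|_\infty\le K_0$.*

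*Proof.* Let $j$ be the support size of $a$.

Suppose first that $j>s$. Fix a prime $p\in[nK_0,2nK_0]$. Then $\theta=a/p$ is spread, has order $p\le e^\ell$, and satisfies $f(\theta)\le\pi^2/n$. So it is short. The vector $R\theta$ is $b/p$ times a binary vector, which leaves at most $p2^n$ possibilities. By Lemma B.4, this case has probability at most $p2^{n+1}k^{-n/2}\le e^{-n}$.

Now suppose that $2\le j\le s$, and put $\alpha=a/b$. On the event of Lemma B.1, $\alpha$ is determined by its support, some $j$ rows of $A$, and the entries of $v$ in those rows. There are at most $n^{3j}$ choices of the indices and entries. Condition on the chosen rows. We claim that $A\alpha\in\mathcal V$ has conditional probability at most $e^{-c\min(jm,n)}$. Relabel so that $\alpha_1,\alpha_2\ne0$.

If $q\ge1/4$, then $\xi_1\alpha_1+\xi_2\alpha_2$ takes at least three values, each with probability at least $1/16$. So each remaining entry of $A\alpha$ lies outside $\{0,1\}$ with probability at least $1/16$, and the claim follows.

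If $q<1/4$, conditioning on $\xi_3,\dots,\xi_n$ gives

$$\mathbb P(\xi\cdot\alpha\ne0)\ge\min\{2q(1-q),(1-q)^2\}\ge1.5q.$$

By this and (5), the number of nonzero remaining entries is binomial with mean $\mu\ge\max\{1.4m,\frac1{16}\min(jm,n)\}$. Membership in $\mathcal V$ forces this number to be at most $1.1m\le0.8\mu$. Chernoff's bound gives the claim.

Summing $n^{3j}e^{-c\min(jm,n)}$ over $j\le s$ completes the proof. □

### C.3 Proof of Theorem 2.1

Let $\pi(v)=q^{|v|}(1-q)^{n+1-|v|}$, and put $\Lambda=\exp(8\sqrt m\,L^{3/2})$. By (1), $\Lambda=e^{o(\ell)}$. Uniformly over $v,v'\in\mathcal V$,

$$\pi(v)\le\Lambda\,\pi(v'),\qquad \pi(v)=e^{-(1+o(1))nh(q)}. \tag{11}$$

Let $\mathcal R$ be the set of matrices with a kernel vector in $\mathbb T^n$ of order at least $K_0$. It contains all matrices of rank less than $n$. Proposition 2.2 gives $\mathbb P(\mathcal R)\le Ce^{-\ell/6}$. Chernoff's bound for the column weights then gives $\mathbb P(\mathcal G)=1-O(n^{-4})$.

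For $A\in\mathcal G$, call $v\in\mathcal V$ *false* if it lies in the column space but is not a column. The number $g(A)$ of false vectors depends only on the column space. Let $\mathcal B$ be the set of $A\in\mathcal G$ that have $g(A)\ge1$ and satisfy the conclusion of Lemma C.1. It remains to bound $\mathbb P(\mathcal B)$.

Take $A\in\mathcal B$ and a false vector $v$. Write $Aa=bv$ with integers satisfying $b\ge1$ and $\gcd(a_1,\dots,a_n,b)=1$. Proportional nonzero binary vectors are equal, so $a$ has at least two nonzero coordinates. Hence $|a_i|>K_0$ for some $i$. Take the first such $i$.

Let $A'$ be $A$ with its column $A_i$ replaced by $v$. Let $a'$ be $a$ with $a_i$ replaced by $-b$. Then

$$A'a'=-a_iA_i.$$

So $a'/a_i$ is a kernel vector of $A'$ modulo one. By the gcd condition, its order is exactly $|a_i|$. Thus $A'\in\mathcal R$.

The matrix $A'$ lies in $\mathcal G$ and has the same column space as $A$, so $g(A')=g(A)$. The old column $A_i$ is false for $A'$. The map $(A,v)\mapsto(A',i,A_i)$ is injective, and $\mathbb P(A)\le\Lambda\mathbb P(A')$ by (11). Therefore

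$$\mathbb P(\mathcal B)=\sum_{A\in\mathcal B}\ \sum_{v\text{ false for }A}\frac{\mathbb P(A)}{g(A)}\le\Lambda\sum_{A'\in\mathcal R\cap\mathcal G}\ \sum_{i=1}^n\ \sum_{v'\text{ false for }A'}\frac{\mathbb P(A')}{g(A')}\le n\Lambda\,\mathbb P(\mathcal R)\le e^{-\ell/7}.\qquad\square$$

## D Proofs for Section 3

### D.1 Proof of Theorem 3.1 and Theorem 3.2(a)

Keep the first $n+1$ rows, and fix $A$ as in Theorem 2.1. Any member of $\mathcal G$ with the same column space is a column permutation of $A$.

Suppose that $A'\in\mathcal G$ has a different column space. Its cofactor vector $\tilde w$ is an integer normal vector, of length at most $n^n$ by Hadamard's inequality. Moreover $A^\top\tilde w$ is a nonzero integer vector.

If $\sigma=0$ and $X$ is generic, it follows that $\tilde w^\top AX\ne0$. Since $w(A)^\top Y=0$, this proves Theorem 3.1.

In Theorem 3.2(a), we have $\|Z\|_{\rm op}\le n$ with probability $1-o(1)$, and then $\|w(A)^\top Y\|\le\sigma n$. The coordinates of $w(A')^\top Y$ are independent Gaussians with standard deviation at least $n^{-n}$. Hence

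$$\mathbb P\big(\|w(A')^\top Y\|\le\sigma n\big)\le(\sigma n^{n+1})^d.$$

By (11), $|\mathcal G|\le e^{(1+o(1))H}$. Also $H\ge nm\ln2$, so $ndL=o(H)$. A union bound shows that, with probability $1-o(1)$, $\hat A$ is a column permutation of $A$.

Finally, $\det(A^\top A)\ge1$ and $\|A\|_{\rm op}\le n+1$ give $s_{\min}(A)\ge(n+1)^{-n}$. The error in each record is thus at most $\sigma n^{2n}=\sigma^{1-o(1)}$. □

### D.2 Uninformative Observations

For the rest of the paper we assume the hypotheses of Theorem 3.2. We use one external random matrix result.

**Theorem D.1** (Litvak & Tikhomirov, 2022, Theorem 1.2). *There is a constant $C$ such that, for $C\ln n/n\le q\le1/C$ and all $t>0$, an $n\times n$ matrix with independent Bernoulli$(q)$ entries satisfies*

$$\mathbb P\big(s_{\min}\le t\,e^{-3\ln^2(2n)}\big)\le t+(2+o(1))\,n(1-q)^n.$$

Let $A_0$ be an $n\times n$ mixing matrix, and put $Y_0=A_0X$ and $\tau=e^{-4L^2}$. Then $s_{\min}(A_0)\ge\tau$ with probability $1-o(1)$.

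Let $X'=X+G$, where $G$ is an independent standard Gaussian matrix. Call an observation $W$ *uninformative* if the law of $(X',W)$ is within total variation $o(1)$ of a law with the same $X'$-marginal and with mutual information $o(nd)$.

This property is preserved by randomized post-processing, and by changes of $o(1)$ in total variation. It is also preserved by appending a variable that, with probability $1-o(1)$, lies in a fixed set of size $e^{o(nd)}$. To see this, merge all other values into one, and generate the variable from its conditional distribution given $(X',W)$ under both laws. The distance does not increase, and the information grows by $o(nd)$.

**Lemma D.2.** *If $Y$ is uninformative, then every attack has $\mathbb E\,\mathrm{Cor}\to0$.*

*Proof.* Include the attack's randomness in $Y$. Let $u_j=\hat x_j/\|\hat x_j\|$ and

$$S=\frac1{n\sqrt d}\sum_i\max_j|\langle u_j,x_i'\rangle|.$$

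Each $\|x_i\|$ is at least $\sqrt d/2$ with probability $1-o(1)$. So Jensen's inequality over $G$ gives $\mathbb E\,\mathrm{Cor}\le2\,\mathbb ES+o(1)$.

The variable $S$ is at most $\sum_i\|x_i'\|/(n\sqrt d)$, whose second moment is at most $2$. Passing to the nearby law therefore changes $\mathbb ES$ by $o(1)$. Let $I=o(nd)$ be the mutual information under that law. The Donsker–Varadhan inequality gives, for $t>0$,

$$t\,n\sqrt d\ \mathbb ES\le I+n\ln(2n)+nt^2.$$

Optimizing over $t$ yields $\mathbb ES\le2\sqrt{(I/n+\ln(2n))/d}\to0$. □

### D.3 Proof of Theorem 3.2(b)

Every release with $T\le n$ is a post-processing of $Y_0$. So it suffices to show that $Y_0$ is uninformative.

Let $\xi_1,\dots,\xi_n$ be the rows of $A_0$, and let $\Pi_t$ be the projection onto the orthogonal complement of $\xi_1,\dots,\xi_{t-1}$. Call $\xi$ *admissible at time $t$* if $\|\xi\|^2\ge m/2$ and $\|\Pi_t\xi\|\ge\tau$. With probability $1-o(1)$, every $\xi_t$ is admissible at time $t$.

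Put $W_t=X^\top\xi_t/\|\xi_t\|$ if $\xi_t$ is admissible. Otherwise let $W_t$ be an independent $\mathcal N(0,I_d)$ vector. The list of row weights takes at most $(n+1)^n=e^{o(nd)}$ values. It therefore suffices to prove $I(X';W_1,\dots,W_n)=o(nd)$.

Let $\mathcal F_t$ consist of $X'$ and all triples $(\xi_j,X^\top\xi_j,W_j)$ with $j<t$. Given $\mathcal F_t$, the columns of $X$ are independent Gaussians with covariance $\Pi_t/2$. Let $\bar X$ be the conditional mean. Given $\xi_1,\dots,\xi_{t-1}$, the columns of $\bar X$ are independent $\mathcal N(0,I-\Pi_t/2)$ vectors.

Let $D_\xi$ be the density of $W_t$ given $\mathcal F_t$ and $\xi_t=\xi$, relative to $\mathcal N=\mathcal N(0,I_d)$. Take admissible $\xi,\xi'$ with unit directions $e,e'$. Averaging over $\bar X$, we have

$$\mathbb E\int D_\xi D_{\xi'}\,d\mathcal N=(1-\gamma)^{-d},\qquad\gamma=e^\top(I-\Pi_t/2)\,e'. \tag{12}$$

Indeed, for $d=1$ put $\alpha^2=e^\top(I-\Pi_t/2)e$. Mehler's formula gives $D_\xi(w)=\sum_j\alpha^j\mathsf h_j(\bar X^\top e/\alpha)\,\mathsf h_j(w)$, where the $\mathsf h_j$ are the orthonormal Hermite polynomials. The left side of (12) is then $\sum_j\gamma^j$, and the $d$ coordinates are independent. If either vector is inadmissible, the left side equals $1$.

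By admissibility and Cauchy–Schwarz, $|\gamma|\le1-\tau^2/(2n)$. Fix $\delta\in(0,1/4)$, and let $\xi'$ be a fresh Bernoulli row. The vector $b=(I-\Pi_t/2)e$ has norm at most $1$, so $\mathbb E[b\cdot\xi']\le q\sqrt n=\sqrt{qm}$. Hoeffding's inequality gives

$$\mathbb P\big(b\cdot\xi'>\sqrt{qm}+\delta\sqrt m\big)\le e^{-2\delta^2m}.$$

Outside this event, an admissible $\xi'$ has $\gamma\le\sqrt2(\sqrt q+\delta)\le2\delta$, because $q\to0$.

Relative entropy is at most the logarithm of the second moment of the likelihood ratio. Averaging (12) over $\xi$ and $\xi'$ thus gives

$$I(\mathcal F_t;W_t)\le\ln\Big[(1-2\delta)^{-d}+(2n/\tau^2)^de^{-2\delta^2m}\Big].$$

The second term tends to zero, since $dL^2=o(m)$. By the chain rule,

$$I(X';W_1,\dots,W_n)\le\sum_tI(\mathcal F_t;W_t)\le nd\ln\frac1{1-2\delta}+n.$$

Since $\delta$ is arbitrary, this is $o(nd)$. □

### D.4 Proof of Theorem 3.2(c)

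Let $A_0$ be the first $n$ rows of $A$, and let $\xi$ be the last row. By post-processing, we may take $\sigma=e^{-(1-\varepsilon)H/d}$ and remove the noise from the first $n$ rows. The observation is then $(Y_0,y)$, where $y=X^\top\xi+\sigma z$ and $z\sim\mathcal N(0,I_d)$. We show that the leading digits of $y$ are too few to matter, and that its remaining digits are almost uniform.

**Step 1: good matrices.** Let $v\in\{0,1\}^{n+1}$ be a fresh Bernoulli vector. Let $\mathcal A$ be the set of $A$ that satisfy the conclusion of Theorem 2.1, the bound $s_{\min}(A_0)\ge\tau$, and

$$\mathbb P_v\big(|w(A)\cdot v|\le e^{-m}\big)\le e^{-m/2}. \tag{13}$$

The square matrix $[A\ v]$ has $s_{\min}\le|w(A)\cdot v|$. By Theorem D.1, the left side of (13) has expectation at most $e^{-3m/4}$ on $\mathcal G$. Markov's inequality gives $\mathbb P(\mathcal A)=1-o(1)$.

From now on we condition on $A\in\mathcal A$, and write $\mathbb P_0$ for the unconditioned law of $A$. Put $\lambda_A=A_0^{-\top}\xi$. Then $(\lambda_A,-1)$ is normal to the column space, and $y=Y_0^\top\lambda_A+\sigma z$.

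**Step 2: an independent seed.** Let $U$ be an independent standard Gaussian $n\times d$ matrix, and let $\kappa=e^{-m}$. Replace $X$ by $X+\kappa A_0^{-1}U$ in the release, leaving $X'$ unchanged. Given $(A,U,X')$, the entries of $X$ are independent Gaussians of variance $1/2$. So the joint law of $X'$ and the release changes by at most $\kappa\sqrt{nd}/\tau=o(1)$ in total variation. The new release is

$$\tilde Y_0=Y_0+\kappa U,\qquad \tilde y=(Y_0+\kappa U)^\top\lambda_A+\sigma z.$$

Let $\omega=e^{-4m}$ and $F=\tilde y\bmod\omega\mathbb Z^d$. We will prove that $F$ is within total variation $o(1)$ of being uniform and independent of $(X',Y_0,U)$.

This implies the theorem. By Appendix D.3, $(Y_0,U,F)$ is then uninformative. With probability $1-o(1)$ we have $\|\tilde y\|_\infty\le n$, so $\lfloor\tilde y/\omega\rfloor$ lies in a fixed set of size $e^{O(md)}=e^{o(nd)}$. Appending it determines $(\tilde Y_0,\tilde y)$, and Lemma D.2 applies.

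**Step 3: the posterior of $A$ is diffuse.** Let $\nu$ be the conditional law of $A$ given $(X',Y_0)$. The density of $Y_0$ given $(X',A)$ is at most $\tau^{-nd}$. With probability $1-o(1)$, $Y_0$ lies in $[-n,n]^{nd}$. This cube has volume $(2n)^{nd}$, so with probability $1-o(1)$ the density of $Y_0$ given $X'$ is at least $n^{-2nd}$ at the observed point. On that event, Bayes' rule gives

$$\nu(A')\le2(n^2/\tau)^{nd}\,\mathbb P_0(A')=e^{o(nm)}\,\mathbb P_0(A')\qquad\text{for all }A'\in\mathcal A. \tag{14}$$

Fix $(X',Y_0)$ for which (14) holds.

**Step 4: collisions.** Let $\Phi_t$ be the density of $\mathcal N(0,t^2I_d)$ modulo $\omega\mathbb Z^d$, relative to the uniform law. Comparing a sum with an integral gives $\|\Phi_t\|_\infty\le(1+\omega/t)^d$.

Let $p_U$ be the conditional density of $F$ given $U$, also relative to the uniform law. It is a $\nu$-mixture of translates of $\Phi_\sigma$. The difference of two centres is Gaussian with covariance $\kappa^2\|\lambda_A-\lambda_{A'}\|^2I_d$. Hence

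$$\mathbb E_U\int p_U^2\le\sum_{A,A'}\nu(A)\nu(A')\Big(1+\frac\omega{t_{A,A'}}\Big)^d,\qquad t_{A,A'}^2=2\sigma^2+\kappa^2\|\lambda_A-\lambda_{A'}\|^2.$$

Fix $A$, and split the sum over $A'$ into three parts.

- *Far pairs: $\|\lambda_A-\lambda_{A'}\|\ge e^{-2m}$.* These contribute at most $(1+e^{-m})^d=1+o(1)$.

- *Near pairs: $0<\|\lambda_A-\lambda_{A'}\|<e^{-2m}$.* By Cramer's rule, the distance is at least $n^{-2n}$, so the last factor is at most $e^{3ndL}=e^{o(nm)}$. Every column $v$ of $A'$ is orthogonal to $(\lambda_{A'},-1)$. It therefore satisfies $|w(A)\cdot v|\le\sqrt n\,e^{-2m}\le e^{-m}$. By (13), such matrices have total $\mathbb P_0$-probability at most $e^{-nm/2}$. By (14), they contribute $o(1)$.

- *Equal pairs: $\lambda_A=\lambda_{A'}$.* The column spaces coincide, so Theorem 2.1 makes $A'$ a column permutation of $A$. By (11) and (14), these matrices have $\nu$-mass at most $n!\,e^{o(nm)}e^{-(1+o(1))H}=e^{-(1+o(1))H}$. The last factor is at most $(2/\sigma)^d=2^de^{(1-\varepsilon)H}$. They also contribute $o(1)$.

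Thus $\mathbb E_U\int(p_U-1)^2=o(1)$, uniformly on the event (14). Cauchy–Schwarz gives the total variation bound required in Step 2. □
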